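# The Least Command Leakage Rate of Obfuscated Supervisors Is Computable to Any Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** An obfuscated supervisor preserves the closed-loop behavior of a given supervisor and is resilient against covert actuator attackers that eavesdrop on its commands. Tai, Lin and Su showed how to compute all such supervisors. This work determines how little their commands can reveal. We consider deterministic supervisors of finite plants. Leakage is measured by the growth rate of the number of command sequences compatible with one attacker's view of the plant. We prove that the infimum of this rate over all obfuscated supervisors, including those with infinite memory, is computable to any precision. We also synthesize a finite-state obfuscated supervisor within any given distance of the infimum. No inclusion is assumed between the events observed by the supervisor and by the attacker, and the attacker may probe the supervisor by covert attacks. The approximation cannot be removed: it is undecidable whether the infimum is zero, and finite-state supervisors need not attain it. No elementary complexity bound is claimed.

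*Index terms:* Supervisor obfuscation, actuator attack, information leakage, computability.

## I. Introduction

A supervisor that is connected to its plant by a network discloses something with every command. The commands depend on sensor readings, so an attacker on the command channel learns about events that its own sensors miss. It can use this knowledge to choose the moment of an attack, or to reconstruct a confidential process. Since many supervisors produce the same closed-loop behavior, the designer has some freedom in what is disclosed.

For discrete-event systems, the defenses against attackers that read commands include: 1) supervisor obfuscation by bounded search [2], 2) bounded synthesis of resilient supervisors [3], 3) the complete synthesis of all resilient and control equivalent supervisors [1], [4], and 4) opacity enforcement against an intruder that sees the control decisions but does not know the supervisor [5]. When Zhu, Lin and Su introduced obfuscation, they argued that a supervisor should leak as little as possible through its commands [2]. The works above do not optimize this leakage. In particular, [1] ends with an arbitrary choice among the resilient supervisors, although their leakage can differ by a number of bits that grows linearly with time.

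Leakage has been quantified in other settings. We use the standard min-entropy measure [7], [8]. Mestel [9] studies its growth for a given transducer, and Kawamoto and Given-Wilson [10] minimize it over schedulers of finite channels. Entropy games [11] minimize a growth rate under perfect information. Two features keep our problem outside these results:

1. The supervisor does not know what the attacker has seen. Such incomparable observations are a well-known obstacle in opacity control [6], and they are allowed in [1].
2. A command changes what a covert attacker can do, and so restricts the commands that are safe later.

The contributions of this work are as follows.

1. For every instance of the model of [1] that has an obfuscated supervisor, we compute the least leakage rate to any precision, together with a finite-state supervisor that achieves it to that precision (Theorem IV.2). The proof reduces the counting of command sequences to a finite *coding game*, and then bounds how far this game must be explored.
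2. We prove that deciding whether the least rate is zero is impossible, even with a single controllable event that the supervisor observes. We also show that finite-state supervisors need not attain the least rate (Theorem IV.3).

Section II fixes notation. Section III formulates the problem and represents the obfuscated supervisors by a finite arena. Section IV gives the synthesis procedure and its limits, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

The event set is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. The natural projection onto $\Sigma_o^*$ is $P_o$, and the empty string is $\varepsilon$. We write $En_G(q)$ for the set of events defined at state $q$ of an automaton $G$, and $\|$ for the synchronous product. The set of commands is $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$.

Matrices are indexed by a finite set $Z$ and have entries in $\mathbb R\cup\{-\infty\}$. They are multiplied in the max-plus sense:
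$$(\mathbf{AB})(z,z'')=\max_{z'}\big(\mathbf A(z,z')+\mathbf B(z',z'')\big).$$
The *support* of $\mathbf A$ is the relation on $Z$ formed by its finite entries. We identify it with the matrix that is $0$ on these entries and $-\infty$ elsewhere. For $k\ge0$, the matrix $k\mathbf A$ is obtained by multiplying the finite entries by $k$. Thus $0\mathbf A$ is the support, and $k(\mathbf{AB})=(k\mathbf A)(k\mathbf B)$. For matrices with equal supports, $d(\mathbf A,\mathbf B)$ is the largest absolute difference between corresponding finite entries. It satisfies
$$d(\mathbf{AA}',\mathbf{BB}')\le d(\mathbf A,\mathbf B)+d(\mathbf A',\mathbf B').\tag{1}$$

In a finite monoid $\mathcal M$, a *J-class* consists of the elements that generate the same two-sided ideal. We use two standard facts [17]. There is a chain of ideals from $\mathcal M$ to $\varnothing$ that removes one J-class at a time. Also, if $g$ and $sg$ lie in the same J-class, then $g\in\mathcal Msg$ (*stability*).

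**Notation.** Logarithms have base 2, and $[m:n]=\{m,\dots,n\}$. The factor of a word $\pi$ formed by its letters $i+1,\dots,j$ is $\pi(i,j]$.

## III. Command Leakage of Obfuscated Supervisors

### A. Component models

We use the model of [1].

*1) Plant.* The plant is a finite automaton $G=(Q,\Sigma,\xi,q^{init},Q_d)$, where $Q_d$ is the set of damage states.

*2) Supervisor.* A supervisor is a map $V:\Sigma_o^*\to\Gamma$. It issues $V(\varepsilon)$ at the start and $V(w)$ upon observing $w$. It is *finite-state* if a finite automaton computes it. We are given a finite-state supervisor $S$, and we put $K=L(G\|S)$. A supervisor is *control equivalent* to $S$ if its closed-loop language without attack is $K$.

*3) Actuator attacker.* The attacker observes all commands and the events of an arbitrary set $\Sigma_{o,a}\subseteq\Sigma$, with projection $P_{o,a}$. It can enable or disable the events of a set $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$. It is detected when an event of $\Sigma_o$ outside the issued command occurs, and it is *covert* if this never happens.

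**Definition III.1 (Obfuscated supervisor [1]):** A supervisor is *resilient* if the plant cannot reach $Q_d$ under any covert attacker. It is *obfuscated* if it is resilient and control equivalent to $S$.

Let $L^a(V)$ be the set of strings $s\in L(G)$ such that every prefix $t\sigma$ of $s$ satisfies $\sigma\in V(P_o(t))\cup(\Sigma_{c,a}\cap\Sigma_{uo})$.

**Lemma III.1:** $L^a(V)$ is the set of plant strings that can be generated under covert attackers.

*Proof:* Under a covert attacker, an event outside the issued command must be attackable and must lie in $\Sigma_{uo}$. Conversely, consider the attacker that stores the last command $\gamma$ and enables exactly the attackable events of $\gamma\cup\Sigma_{uo}$. It is covert and generates $L^a(V)$. ∎

### B. Problem formulation

A *round* is a string in $\Sigma_{uo}^*\Sigma_o$. Let $s=s_1\cdots s_n$ be a concatenation of rounds, with $P_o(s)=\sigma_1\cdots\sigma_n$. Define
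$$\begin{aligned}\mathrm{view}(s)&=(P_{o,a}(s_1),\dots,P_{o,a}(s_n)),\\ \mathrm{com}_V(s)&=(V(\varepsilon),V(\sigma_1),\dots,V(\sigma_1\cdots\sigma_n)).\end{aligned}$$
The view records the attacker's own observations and the instants at which commands are sent. It omits the contents of the commands.

We consider two kinds of leakage. *Nominal* leakage concerns the strings of $\mathcal L(V)=K$. *Probing* leakage concerns the strings of $\mathcal L(V)=L^a(V)$, so it includes what an attacker can provoke without being detected. All results hold for both kinds, and we fix one of them. Let $\mathcal L_n(V)$ consist of the strings of $\mathcal L(V)$ that are concatenations of at most $n$ rounds.

**Definition III.2 (Leakage rate):** For an obfuscated supervisor $V$, let
$$N_V(n)=\max_y\big|\{\mathrm{com}_V(s):s\in\mathcal L_n(V),\ \mathrm{view}(s)=y\}\big|,$$
$$\rho(V)=\limsup_{n\to\infty}\tfrac1n\log N_V(n).$$
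The *least leakage rate* $R$ is the infimum of $\rho(V)$ over all obfuscated supervisors, finite-state or not.

The following known fact [7], [8] shows that this measure covers all inference goals of the attacker at once.

**Proposition III.1:** Fix a distribution on $\mathcal L_n(V)$, a finite set of decisions, and a bounded nonnegative payoff that depends on the decision and the string. Knowing the commands in addition to the view multiplies the best expected payoff by at most $N_V(n)$. This factor is attained for some distribution and payoff.

*Proof:* The commands split each view into at most $N_V(n)$ parts. No part contributes more to the expected payoff than the whole view does under its best decision. For equality, choose uniformly among $N_V(n)$ strings with one view and distinct command sequences, and reward a correct guess of the string. ∎

**Problem 1:** Given an instance with an obfuscated supervisor and a rational $\delta>0$, compute $R$ within $\delta$, and compute a finite-state obfuscated supervisor $V$ with $\rho(V)\le R+\delta$.

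**Problem 2:** Given an instance with an obfuscated supervisor, decide whether $R=0$.

**Example III.1** Let $\Sigma_o=\{a,b,d,t\}$, $\Sigma_{uo}=\{m_1,m_2,v\}$, $\Sigma_c=\{t\}$, $\Sigma_{o,a}=\{m_1,m_2,v,t\}$ and $\Sigma_{c,a}=\varnothing$. The plant first executes $m_1$ or $m_2$, which fixes its mode. In every round it can then execute $a$, $b$ or $d$. In mode 1 each $b$ is preceded by $v$, and in mode 2 each $a$ is preceded by $v$. The event $t$ is possible only just after $a$, where it is harmless, and just after $b$, where it causes damage. The supervisor $S$ disables $t$ exactly after $b$.

An obfuscated supervisor must enable $t$ after $a$ and disable it after $b$. It is free after $d$. The view confuses $d$ with $a$ in mode 1, and with $b$ in mode 2. Hence any fixed command after $d$ leaks one bit per round in one of the modes. Enabling $t$ after $d$ in even rounds only, with a fixed command after $t$, lowers the rate to $1/2$. The supervisor has to balance two modes that it cannot observe.

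### C. Main idea

Upper bounds that converge to $R$ are easy to obtain (Proposition III.3). The difficulty is to know when such a bound is close to $R$. We proceed in three steps.

At Step I (Section III-D), we represent the obfuscated supervisors as the policies of a finite arena. At Step II (Section IV-A), we replace the number of command sequences by the length of a code that describes them to a receiver who knows the view. Code lengths add along plant runs, so this gives a game on max-plus matrices. At Step III (Section IV-B), we show that every play of this game can be tracked, up to scale, by a play of bounded length. A finite part of the game then determines $R$ to the required precision.

### D. The arena of obfuscated supervisors

Consider triples $(B,E,\gamma)$, where $B$ is a set of states of $G\|S$, $E\subseteq Q$ and $\gamma\in\Gamma$. The sets $B$ and $E$ are the estimates at the end of a round, without and with attack. Let $\overline B$ be the closure of $B$ under the unobservable transitions of $G\|S$. Let $\overline E$ be the closure of $E$ under the transitions of $G$ labelled in $(\gamma\cup\Sigma_{c,a})\cap\Sigma_{uo}$. The triple is *safe* if:

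- (S1) $En_G(q)\cap\gamma=En_G(q)\cap En_S(q_s)$ for all $(q,q_s)\in\overline B$;
- (S2) $\overline E\cap Q_d=\varnothing$.

For $a\in\gamma\cap\Sigma_o$, the *$a$-successors* of the triple are the triples $(B',E',\gamma')$ in which $B'$ and $E'$ are the images of $\overline B$ and $\overline E$ under $a$, and $\gamma'$ is arbitrary.

Let $O$ be the largest set of safe triples in which every triple has an $a$-successor for every $a\in\gamma\cap\Sigma_o$. It plays the role of the structure $ONS$ of [1]. We add to $O$ an initial state $o_0$ with one dummy observation. Its successors are the triples of $O$ whose two estimates consist of the respective initial states.

Next we attach the runs to be counted.

- For nominal leakage, let $X$ be the state set of $G\|S$, and let $X(o)=B$ for $o=(B,E,\gamma)$. The *rounds at $o$* are the rounds of $G\|S$.
- For probing leakage, let $X=Q$ and $X(o)=E$. The rounds at $o$ are the rounds of $G$ whose events lie in $\gamma\cup(\Sigma_{c,a}\cap\Sigma_{uo})$.

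Let $\Delta_o$ contain $(x,a,y,x')$ if $x\in X(o)$ and some round at $o$ leads from $x$ to $x'$, ends with $a$, and has $P_{o,a}$-projection $y$. The set $X(o_0)$ consists of the initial state $x_0$, and $\Delta_{o_0}$ is a dummy self-loop.

For fixed $(o,x,a,x')$, the possible strings $y$ form a regular language. We identify two strings if they belong to the same such languages. This changes no count, and it replaces the views of rounds by a computable finite alphabet $Y$.

A *policy* $U$ from $o$ chooses a successor in $O$, and hence a command, after each observation, as a function of the observations so far. For an observation string $w$, let $o_U(w)$ be the state reached and $\mathrm{com}_U(w)$ the commands chosen. Write $x\xrightarrow{w,y}_U x'$ if the relations $\Delta$ along these states contain a path from $x$ to $x'$ with observations $w$ and view $y$. The set $X(o_U(w))$ consists exactly of the end points of such paths. We call $w$ *feasible* if this set is nonempty. Put
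$$N_U(x,y)=\big|\{\mathrm{com}_U(w):x\xrightarrow{w,y}_Ux'\text{ for some }x'\}\big|.$$
The *rate* of $U$ is $\limsup_n\frac1n\log\max\{N_U(x,y):x\in X(o),\ |y|\le n\}$.

**Proposition III.2:** An obfuscated supervisor exists iff $o_0$ has a successor. In that case the policies from $o_0$ are exactly the obfuscated supervisors, restricted to the observations that they permit, and the two notions of rate agree.

*Proof:* A supervisor determines a triple for each observation string that it permits. By induction on plant strings, it is control equivalent to $S$ iff all these triples satisfy (S1). By Lemma III.1, it is resilient iff they all satisfy (S2). If they are all safe, they form a set with the successor property, so they lie in $O$. The paths from $x_0$ correspond to the strings of $\mathcal L(V)$ made of complete rounds. The dummy step does not affect the rate. ∎

Let $w$ be feasible for a policy $V$, and let $V_w$ be the policy that $V$ follows after $w$. Every $x\in X(o_V(w))$ is reached from some $\bar x$ by a path with observations $w$ and some view $\bar y$. Then $N_{V_w}(x,y)\le N_V(\bar x,\bar yy)$, so
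$$\text{the rate of }V_w\text{ is at most the rate of }V.\tag{2}$$

A *block scheme* consists of a set $W\subseteq O$ containing $o_0$, an integer $n\ge1$, and an $n$-step policy $U_o$ from each $o\in W$ whose feasible strings of length $n$ end in $W$. Its *bound* is $\frac1n\log(|W|\nu)$, where $\nu$ is the maximum of $1$ and of all sums $\sum_{x\in X(o)}N_{U_o}(x,y)$ with $o\in W$ and $y\in Y^n$.

**Proposition III.3:** Every block scheme yields a finite-state obfuscated supervisor whose rate is at most its bound. The infimum of the bounds is $R$.

*Proof:* See Appendix A. ∎

## IV. Synthesis of Least-Leaking Obfuscated Supervisors

### A. The coding game

Fix a block length $T\ge1$, and put $H=\lceil T\log(|Y||\Gamma|)\rceil+2$. A *letter* is a triple $(o,h,o')$, where $o,o'\in O$ and $h$ is an $X\times X$ matrix with entries in $[-H:H]\cup\{-\infty\}$. The number of letters is
$$\Xi=|O|^2(2H+2)^{|X|^2}.$$
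Put $c_T=\log(2\Xi|X|)$. Since $\Xi$ is polynomial in $T$, we have $c_T/T\to0$.

We regard the letter $(o,h,o')$ as a matrix on $Z=O\times X$. Its entry at $((o,x),(o',x'))$ is $h(x,x')$, and its other entries are $-\infty$. The *weight* $\mathrm{wt}(\pi)$ of a word $\pi$ of letters is the largest entry of their product.

A *coded block* at $o$ is a pair $(U,h)$. Here $U$ is a $T$-step policy from $o$, and $h$ assigns a matrix $h_w$ of *charges* to each feasible $w$ of length $T$. The finite entries of $h_w$ lie in $[-H:H]$, and its support consists of the pairs $(x,x')$ such that $x\xrightarrow{w,y}_Ux'$ for some $y$. The *letters of the block* are the triples $(o,h_w,o_U(w))$. For $x,x'\in X$ and $y\in Y^T$, define
$$\kappa_{x,y,x'}(U,h)=\sum_{c\in\Gamma^T}\max\big\{2^{-h_w(x,x')}:\mathrm{com}_U(w)=c,\ x\xrightarrow{w,y}_Ux'\big\},$$
where $\max\varnothing=0$.

A *menu* at $o$ is a set of coded blocks at $o$ that carries a probability distribution with $\mathbb E\,\kappa_{x,y,x'}\le1$ for all $x,y,x'$. This is Kraft's inequality in expectation, with the charges as code lengths. There are finitely many coded blocks, and menus can be recognized by linear programming.

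**Definition IV.1 (Winning set):** Let $W\subseteq O$, $v\ge0$ and $M\ge1$. In each move of the *coding game*, the designer chooses a menu at the current state, all of whose letters end in $W$. The opponent chooses one of these letters, and the game moves to its end state. The designer wins if, within $M$ moves, a nonempty word $\pi$ with $\mathrm{wt}(\pi)\le v|\pi|$ is produced or the opponent has no letter to choose. She loses otherwise, in particular if she has no menu. The set $W$ is *$(v,M)$-winning* if $o_0\in W$ and the designer can win from every state of $W$.

This is a window objective in the sense of [13]. The game is finite, so it is decidable whether $W$ is $(v,M)$-winning.

**Example IV.1** In Example III.1, the policy that enables $t$ after $d$ can charge $0$ to the entries that end in mode 1, and $T$ to those that end in mode 2. The opposite policy can charge the reverse. Each of these coded blocks is a menu by itself, and using them alternately gives weight at most $T$ per two moves.

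**Proposition IV.1:** If a $(v,M)$-winning set exists for some $M$, then $RT\le v+c_T$.

*Proof:* See Appendix B. ∎

The distributions in the menus are used only in the proof. The resulting supervisor is deterministic.

### B. Online compression of plays

For the converse, we must show that an opponent who survives $M$ moves can do almost as well forever. Some loss is to be expected, since exact threshold problems for mean-payoff games with imperfect information are undecidable [12].

**Theorem IV.1:** Let $\Lambda$ be a finite alphabet. Let $f$ assign to each letter a matrix on $Z$ with finite entries in $[-1,1]$, and extend $f$ to words by products. For each rational $\eta\in(0,\frac14]$, there are an integer $M$, computable from $|\Lambda|$, $|Z|$ and $\eta$, and a map $\alpha:\Lambda^*\to\Lambda^*$ such that:

- (a) $\alpha(\varepsilon)=\varepsilon$, and $\alpha(\pi\ell)$ is a prefix of $\alpha(\pi)\ell$ for all $\pi\in\Lambda^*$ and $\ell\in\Lambda$;
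- (b) $f(\alpha(\pi))$ and $f(\pi)$ have the same support;
- (c) if $\pi\ne\varepsilon$, then $0<|\alpha(\pi)|<M$ and $d\big(f(\pi),\tau f(\alpha(\pi))\big)\le\eta|\pi|$ for some $\tau\ge1$.

*Proof:* See Appendix C. ∎

Colcombet and Daviaud [14] approximate the set of length-normalized products of distance matrices. What we need in addition is property (a). It keeps the short word consistent with a strategy, as does the erasure of cycles in mean-payoff games [16]. The proof uses Colcombet's deterministic factorizations [15].

**Example IV.2** Let $|Z|=1$, $f(a)=1$ and $f(b)=-1$. Then $\alpha(\pi)$ must have about the same proportion of $a$'s as $\pi$. After a long run of $a$'s, the stored word is $a^j$. During a much longer run of $b$'s, it grows to $a^jb^i$. If a still longer run of $a$'s follows, the stored word again consists mostly of $a$'s, and it can be cut back to $a^j$.

Let $M_T$ be the integer of Theorem IV.1 for $|\Lambda|=\Xi$, $Z=O\times X$ and $\eta=1/(2H)$.

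**Proposition IV.2:** If $v\in[0:H]$ and $v>RT+c_T+3$, then a $(v,M_T)$-winning set exists.

*Proof:* See Appendix D. ∎

### C. Generation of the supervisor

**Procedure 1:**

1. Construct the arena. If $o_0$ has no successor, report that no obfuscated supervisor exists.
2. Choose $T$ with $(c_T+4)/T\le\delta/3$, and compute $M_T$.
3. Find the least $v\in[0:H]$ for which a $(v,M_T)$-winning set exists. Put $\hat R=v/T$.
4. Enumerate block schemes until one has a bound smaller than $\hat R+2\delta/3$. Output $\hat R$ and the supervisor of this scheme.

**Theorem IV.2:** For both nominal and probing leakage, Procedure 1 terminates and solves Problem 1.

*Proof:* A coded block whose finite charges all equal $H$ is a menu. So $O$ is $(H,M_T)$-winning, and the integer $v$ in Step 3 exists. Propositions IV.1 and IV.2 give
$$RT-c_T\le v\le RT+c_T+4.$$
Hence $|\hat R-R|\le\delta/3$. In particular $R<\hat R+2\delta/3\le R+\delta$. By Proposition III.3, Step 4 terminates with a finite-state obfuscated supervisor of rate at most $R+\delta$. ∎

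**Remark IV.1:** The integer $M_T$ comes from a recursion whose depth grows with the arena. Theorem IV.2 is a computability result, and we obtain no elementary bound on the running time.

### D. Limits of exact optimization

**Theorem IV.3:** Problem 2 is undecidable. Moreover, there are instances with $R=0$ in which every finite-state obfuscated supervisor has a positive rate. Both statements hold even if $|\Sigma_c|=1$, $\Sigma_c\subseteq\Sigma_o$ and $\Sigma_{c,a}=\varnothing$.

*Proof:* See Appendix E. ∎

## V. Conclusions

We have shown that the least rate at which a resilient, control equivalent supervisor must reveal information through its commands is computable to any precision. Finite-state supervisors that approach this rate can be synthesized, whatever the relation between the observations of the supervisor and the attacker. Deciding whether the rate is zero is impossible. The complexity of the approximation remains open, as does the corresponding problem for randomized supervisors.

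## Appendix A: Proof of Proposition III.3

Given a block scheme, apply $U_o$ for $n$ steps from the current state $o\in W$, and repeat. If a block ends outside $W$, the observed string is infeasible, and we continue with any fixed choice of successors. This policy is finite-state.

Fix a view. After each block, consider the pairs (commands so far, state in $W$) that arise from paths with this view. Each pair has at most $|W|\nu$ extensions in the next block. An incomplete block contributes a factor of at most $|\Gamma|^n$. So the rate is at most the bound, and every bound is at least $R$.

Conversely, let $r>R$, and let $V$ be a policy from $o_0$ with rate smaller than $r$. Let $W=\{o_V(w):w\text{ feasible}\}$. For each $o\in W$, fix a feasible $w$ that leads to $o$, and let $U_o$ consist of the first $n$ steps of $V_w$. This is a block scheme. By (2), its bound is smaller than $r$ for large $n$. ∎

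## Appendix B: Proof of Proposition IV.1

Let the designer play a winning strategy from $o_0$, and restart it each time that the weight condition is met. This assigns a menu to every word of letters consistent with the strategy.

A *skeleton* of length $j$ consists of such a word $\ell_1\cdots\ell_j$, views $y_1,\dots,y_j\in Y^T$, and states $x_1,\dots,x_j\in X$ such that the charge $h_i$ of $\ell_i$ at $(x_{i-1},x_i)$ is finite for each $i$. Any interval of moves consists of complete windows and at most two incomplete ones. Hence
$$h_{i+1}+\dots+h_j\le v(j-i)+2MH\qquad(0\le i\le j).\tag{3}$$

For each consistent word $\pi$ and each $c\in\Gamma^{T|\pi|}$, draw a coded block independently from the distribution on the menu of $\pi$. These samples define a policy. When the letters so far are $\pi$ and the commands so far are $c$, the policy uses the sample $(U,h)$ of $(\pi,c)$ for the next $T$ steps. The observed string then determines the next letter. After an infeasible string the policy continues arbitrarily.

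Fix a skeleton. Let $C_i$ be the number of command sequences of length $iT$ produced along paths that agree with its first $i$ letters, views and states. Thus $C_0=1$.

Condition on the samples with $|\pi|<i$. This fixes the sequences counted by $C_i$. We have $C_{i+1}\le\sum_c\chi_c$, where $c$ ranges over these sequences and $\chi_c$ is defined from the sample $(U,h)$ of $(\ell_1\cdots\ell_i,c)$. It counts the values $\mathrm{com}_U(w)$ for which $w$ has letter $\ell_{i+1}$ and $x_i\xrightarrow{w,y_{i+1}}_Ux_{i+1}$.

The variables $\chi_c$ are independent and lie in $[0,D]$, where $D=|\Gamma|^T$. Also $\chi_c\le2^{h_{i+1}}\kappa_{x_i,y_{i+1},x_{i+1}}(U,h)$, so $\mathbb E\chi_c\le2^{h_{i+1}}$. Since $2^t\le1+t\le4^t$ on $[0,1]$, we have $\mathbb E\,2^{\chi_c/D}\le4^{\mathbb E\chi_c/D}$. By Markov's inequality, for any $\zeta_{i+1}>0$ the inequality
$$C_{i+1}\le2^{h_{i+1}+1}C_i+D\zeta_{i+1}\tag{4}$$
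fails with probability at most $2^{-\zeta_{i+1}}$.

There are at most $\Theta^j$ skeletons of length $j$, where $\Theta=\Xi|Y|^T|X|$. Take $\zeta_j=j\log(4\Theta)$. The total failure probability is at most $\sum_{j\ge1}4^{-j}<1$. So some choice of samples satisfies (4) for all skeletons, and we fix it.

By (3) and (4),
$$C_j\le(j+1)(1+D\zeta_j)\,2^{(v+1)j+2MH}.$$
A given view of length $jT$ occurs in at most $(\Xi|X|)^j$ skeletons, and an incomplete block contributes a factor of at most $D$. The policy therefore has rate at most $(v+1+\log(\Xi|X|))/T=(v+c_T)/T$. ∎

## Appendix C: Proof of Theorem IV.1

Add to $Z$ an isolated index on which every letter has a self-loop of weight $1$. Then $|\pi|$ is an entry of $f(\pi)$, so every estimate on matrices also gives an estimate on lengths. Let $\varphi(\pi)$ be the support of $f(\pi)$. The map $\varphi$ is a morphism into the finite monoid $\mathcal M$ of relations on $Z$, and $d(f(\pi),\varphi(\pi))\le|\pi|$.

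**Step 1: Levels.** Suppose that each position of a word $\pi$ carries a positive integer *level*. Call the word *well labelled* if the following holds. Whenever $i<i'$ and $t<t'$ are positions of the same level, and no position between the first and the last of them has a higher level,
$$\varphi(\pi(i,i'])\,\varphi(\pi(t,t'])=\varphi(\pi(i,i']).\tag{5}$$
Factors of well labelled words are well labelled. The next lemma is due to Colcombet [15]. We include a proof.

**Lemma C.1:** Every word can be well labelled with levels in $[1:|\mathcal M|]$, in such a way that the level of position $i$ depends only on the first $i$ letters.

*Proof:* We use induction along a chain of ideals. For an ideal $\mathcal I$, we label the words whose image is outside $\mathcal I$, using $|\mathcal M\setminus\mathcal I|$ levels. For $\mathcal I=\mathcal M$ there is nothing to do.

Suppose that the claim holds for the ideal $\mathcal I\cup J$, where $J$ is a J-class outside $\mathcal I$. Let $\varphi(\pi)\notin\mathcal I$. Cut $\pi$ from the left into shortest nonempty factors $b_1,b_2,\dots$ with images in $\mathcal I\cup J$, followed by a remainder. Every factor of $\pi$ that contains some $b_i$ has its image in $J$.

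Label the remainder, and the nonfinal positions of each $b_i$, by the previous labelling, restarted in each factor. Give the final position of $b_i$ a new, higher level that encodes $\varphi(b_1\cdots b_i)\in J$.

For the old levels, (5) holds by induction. Consider the new level that encodes $s$, and let $g$ and $g'$ be images of factors between positions of this level. Then $g\in J$ and $sg=sg'=s$. By stability, $g=msg=ms$ for some $m\in\mathcal M$. Hence $gg'=msg'=ms=g$. ∎

A *compression* on a prefix-closed set of labelled words is a map into $\Lambda^*$ with properties (a) and (b). We call its current value the *stored word*. Compressions can be run on consecutive factors of a word, with their outputs concatenated.

Call a factor-closed set $L$ of labelled words *scalable* if, for each rational $\eta>0$, one can compute $F$ with the following property. For every real $k\ge1$, some compression on $L$ satisfies
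$$d\big(f(\pi),kf(\alpha(\pi))\big)\le\eta|\pi|+kF\qquad(\pi\in L).\tag{6}$$
All constants below depend only on $|\Lambda|$, $|Z|$ and the accuracy. In particular, they do not depend on $k$.

**Step 2: Removing the additive error.** Let $\hat L$ be the set of labelled words whose factors $\pi(i,i']$ with $i<i'\le2i$ all lie in $L$.

**Lemma C.2:** Let $L$ be scalable and let $\theta\in(0,\frac14]$ be rational. One can compute $M$ such that, for each $k\in[1,\infty]$, there is a compression on $\hat L$ with the following property. Each $\pi\in\hat L$ has a finite *stretch* $\tau\in[1,k]$ such that
$$d\big(f(\pi),\tau f(\alpha(\pi))\big)\le\theta|\pi|,$$
and $|\alpha(\pi)|\le M$ unless $\tau=k$.

*Proof:* Let $\eta=\theta/10$, and let $F$ be as in (6). Fix an integer $n_0\ge\max(1,2F/\eta)$, and put $n_i=2^in_0$.

Partition $[-1,1]$ into finitely many intervals of length at most $\eta$. The *type* of a nonempty word $u$ records $\varphi(u)$ and the interval that contains each finite entry of $f(u)/|u|$. Let $t$ be a computable bound on the number of types, and put $M_1=3^tn_0$. A word of length at least $n_0$ is *fresh* if none of its proper prefixes of length at least $n_0$ has the same type.

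Copy the first $n_0$ letters, with stretch $1$. Suppose that after $n_i$ letters the stored word is $u_i$ and the stretch is $\tau_i$. In phase $i$, process the next $n_i$ letters by the compression of (6) with scale $\tau_i$, and append its output to $u_i$. Let $u'$ be the result at the end of the phase. Then make one of two adjustments:

1. If $3M_1\tau_i\le k$, let $u_{i+1}$ be the shortest prefix of $u'$ that has length at least $n_0$ and the same type as $u'$. Put $\tau_{i+1}=\tau_i|u'|/|u_{i+1}|$.
2. Otherwise, put $u_{i+1}=u'$ and $\tau_{i+1}=\min(k,(1+\eta)\tau_i)$.

This defines a compression, and $|u_i|\ge n_0$ for all $i$.

*The error.* We show by induction that the error after $n_i$ letters is at most $8\eta n_i$. It is zero for $i=0$. If the bound holds for $i$, the length entry gives
$$(1-8\eta)n_i\le\tau_i|u_i|\le2n_i.$$
So $\tau_iF\le2n_iF/n_0\le\eta n_i$. By (1) and (6), the error during phase $i$ is at most $10\eta n_i$, which is at most $\theta$ times the current length. Either adjustment adds at most $\eta\tau_i|u'|\le2\eta n_{i+1}$. The new error is thus at most $7\eta n_{i+1}$, which completes the induction.

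The length entry also shows that, during phase $i$, the stored word has length at most $(2+10\eta)n_i/\tau_i\le3|u_i|$.

*The length.* The stretch never decreases, so the adjustments of the first kind come first. While only these have been made, $u_i$ has fresh prefixes of lengths $n_0=l_0<\dots<l_p=|u_i|$ with $l_{q+1}\le3l_q$. Indeed, $u_{i+1}$ is a fresh prefix of an extension of $u_i$ whose length is at most $3|u_i|$, so the chain can be truncated and then extended by $u_{i+1}$. Distinct fresh prefixes have distinct types. Hence $|u_i|\le M_1$, and the first adjustment keeps the stretch at most $k$.

Once $3M_1\tau_i>k$, the stretch reaches $k$ within $P=\lceil\log(3M_1)/\log(1+\eta)\rceil$ further phases. So $M=3^PM_1$ has the required property. ∎

**Step 3: Induction on levels.** Let $L_j$ be the set of well labelled words in which every position except possibly the last has level at most $j$.

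**Lemma C.3:** Every $L_j$ is scalable.

*Proof:* The words of $L_0$ have length at most one, and the identity map satisfies (6) with $F=1$. Suppose that $L_{j-1}$ is scalable. Fix $\eta$ and $k$, and put $\theta=\min(\frac14,\eta/21)$.

Let $L$ consist of the words of $L_j$ with at most $\lceil1/\theta\rceil+2$ positions of level $j$. Cutting after these positions gives a bounded number of words of $L_{j-1}$. So $L$ is scalable, by (1). Let $M$ be given by Lemma C.2 for $L$ and $\theta$.

*The compression.* Cut $\pi\in L_j$ after each position of level $j$. This gives pieces $p_0,p_1,\dots$ and a remainder. If $p_1$ exists, put $e=\varphi(p_1)$. By (5),
$$ee=e,\qquad e\,\varphi(p_i)=e,\qquad\varphi(p_i)\,e=\varphi(p_i)\qquad(i\ge1).\tag{7}$$

Collect the pieces after $p_0$ into *groups*. A group is closed as soon as its last piece has at most $\theta$ times the length of the group. Thus $\pi=p_0\beta_1\cdots\beta_s\beta'$, where the $\beta_i$ are closed groups and $\beta'$ is unfinished. If $\pi$ has no position of level $j$, we take $p_0=\pi$.

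A piece that ends after position $i$ of a group, and does not close the group, is longer than $\theta i$. So every group, finished or not, lies in $\hat L$.

Compress $p_0$ by (6) for $L_{j-1}$, with accuracy $\theta$ and constant $F_0$. Compress each group by Lemma C.2 with the given $k$. Let $u_i$ and $\tau_i$ be the output and the stretch for $\beta_i$.

The word $u_1$ is always kept. For the later groups, maintain a counter in $[0,k)$ for each word of $\Lambda^*$, initially zero. When $\beta_i$ closes, where $i\ge2$, add $\tau_i$ to the counter of $u_i$.

- If the counter is now at least $k$, subtract $k$, keep $u_i$, and put $k_i=k$.
- Otherwise, erase $u_i$ from the end of the stored word, and put $k_i=0$.

By (7), erasure does not change the support. So this is a compression. Note that $k_i=\tau_i=k$ whenever $i\ge2$ and $|u_i|>M$.

*The two ends.* The factor $p_0$ contributes an error of at most $\theta|\pi|+kF_0$. The factor $\beta'$ contributes at most $\theta|\pi|+kM$, because replacing its stretch by $k$ costs at most $kM$. It remains to treat $\beta_1\cdots\beta_s$ when $s\ge1$.

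*Inserting $e$.* Replacing the matrix of the last piece of $\beta_i$ by its support costs at most $\theta|\beta_i|$. With (7), this gives
$$d\big(f(\beta_i),f(\beta_i)e\big)\le2\theta|\beta_i|.$$
Lemma C.2 gives $d(f(\beta_i),\tau_if(u_i))\le\theta|\beta_i|$. In particular, $|\beta_i|$ and $\tau_i|u_i|$ are within a factor of $2$ of each other. It follows that
$$d\big(f(u_i),f(u_i)e\big)\le4\theta|\beta_i|/\tau_i\le8\theta|u_i|.$$

Put $\mathbf G_i=ef(u_i)e$, which has support $e$. Define
$$\begin{aligned}\mathbf A&=(kf(u_1))\,e\,(\tau_2\mathbf G_2)\cdots(\tau_s\mathbf G_s),\\ \mathbf B&=(kf(u_1))\,e\,(k_2\mathbf G_2)\cdots(k_s\mathbf G_s).\end{aligned}$$
By (1), the matrix $f(\beta_1\cdots\beta_s)$ is within $3\theta|\pi|+kM$ of $\mathbf A$.

Let $u$ be the concatenation of the kept words $u_i$. The counters are nonnegative, so
$$k|u|\le kM+\sum_{i\ge1}\tau_i|u_i|\le kM+2|\pi|.$$
Since $0\mathbf G_i=e$, the matrix $kf(u)$ is within $8\theta k|u|\le16\theta|\pi|+2kM$ of $\mathbf B$.

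*Comparing $\mathbf A$ and $\mathbf B$.* The products of their last $s-1$ factors are maxima over the same paths $z_1,\dots,z_s$, namely those with $(z_{i-1},z_i)\in e$ for all $i\ge2$. Call step $i$ *exceptional* if $(z_i,z_{i-1})\notin e$. The relation $e$ is transitive, so a path never returns to the source of an exceptional step. There are therefore at most $|Z|$ exceptional steps. On each of them, the two weights differ by at most $kM$.

On a maximal interval of other steps, all visited indices are related in both directions to one index $z$. Since $\mathbf G_i=e\mathbf G_ie$, we have $\mathbf G_i(z_{i-1},z_i)=\mathbf G_i(z,z)$ there. This number depends only on the word $u_i$, and its absolute value is at most $|u_i|$.

Fix a word, and sum $\tau_i-k_i$ over the steps of the interval at which $u_i$ equals that word. The sum is the change in the counter of the word. It has absolute value at most $k$, and it is zero if the word is longer than $M$. So the two weights on the interval differ by at most $kM(|\Lambda|+1)^M$. There are at most $|Z|+1$ such intervals, and hence
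$$d(\mathbf A,\mathbf B)\le(2|Z|+1)\,kM(|\Lambda|+1)^M.$$

The total error is at most $21\theta|\pi|+kF$, for a computable $F$ that does not depend on $k$. ∎

To prove the theorem, label the input by Lemma C.1. Apply Lemma C.2 to $L_{|\mathcal M|}$, with $\theta=\eta$ and $k=\infty$. The stretch is finite, so the stored word always has length at most $M$. The length entry shows that it is nonempty when $\pi\ne\varepsilon$. Replacing $M$ by $M+1$ gives (c). ∎

## Appendix D: Proof of Proposition IV.2

Choose $r>R$ with $v>rT+c_T+3$, and choose a policy from $o_0$ with rate smaller than $r$. Let $W$ be the set of states that it reaches on feasible strings. Suppose, for a contradiction, that the designer cannot win the game for $(W,v,M_T)$ from some $o\in W$. By (2), there is a policy $V$ from $o$, with rate smaller than $r$, whose feasible strings all end in $W$.

**Step 1: The opponent's strategy as a family of distributions.** A word of letters from $o$ is *losing* if it has length at most $M_T$, the designer has not yet won on it, and she cannot force a win from it. Let $\mathcal S$ be the set of words all of whose prefixes are losing. It contains $\varepsilon$, and every nonempty $u\in\mathcal S$ satisfies $\mathrm{wt}(u)>v|u|$.

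Let $u\in\mathcal S$ with $|u|<M_T$. Consider the coded blocks at the end state of $u$ whose letters end in $W$ and that have no letter $\ell$ with $u\ell\in\mathcal S$. They contain no menu, since otherwise $u$ would not be losing. So the convex hull of their finitely many vectors $\kappa$ is disjoint from the set $\{\kappa\le1\}$. A separating hyperplane gives a probability distribution $\lambda_u$ on $X\times Y^T\times X$ with $\lambda_u\cdot\kappa>1$ for each of these blocks. Equivalently:

(∗) Every coded block at the end state of $u$ whose letters end in $W$, and that satisfies $\lambda_u\cdot\kappa\le1$, has a letter $\ell$ with $u\ell\in\mathcal S$.

Apply Theorem IV.1 with $\eta=1/(2H)$ to the matrices of the letters, after replacing each finite charge $h$ by $(h-v)/(2H)$. Let $\alpha$ be the resulting map. If $\pi\ne\varepsilon$ and $\alpha(\pi)\in\mathcal S$, then $f(\alpha(\pi))$ has a positive entry. By (b), the words $\pi$ and $\alpha(\pi)$ then have the same end state. By (c),
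$$\mathrm{wt}(\pi)\ge(v-1)|\pi|.\tag{8}$$

For every word $\pi$ of letters and all $x,x'\in X$, let $\lambda^\pi_{x,x'}$ be the distribution of $y$ under $\lambda_{\alpha(\pi)}$, conditioned on $(x,x')$. If this is undefined, take any distribution on $Y^T$. Put $\bar\lambda^\pi_{x,x'}(y)=\lambda^\pi_{x,x'}(y)+|Y|^{-T}$, which has total mass $2$.

**Step 2: A potential.** Let $b=rT+c_T$. Define weights on $(Y^T)^*$ by $\mu_{\pi,x}(\varepsilon)=1$ and
$$\mu_{\pi,x}(yy')=2^{-b}\sum_{x'\in X}\bar\lambda^\pi_{x,x'}(y)\sum_\ell\mu_{\pi\ell,x'}(y')\qquad(y\in Y^T),$$
where $\ell$ ranges over all $\Xi$ letters. The views of length $iT$ have total weight $(2^{-b}\cdot2|X|\Xi)^i=2^{-rTi}$.

For a feasible string $p$ of $V$ and $x\in X(o_V(p))$, put
$$D_x(p,\pi)=\sum_{y\in(Y^T)^*}\mu_{\pi,x}(y)\,N_{V_p}(x,y),\qquad \bar D_x(p,\pi)=\sum_\ell D_x(p,\pi\ell).$$
The empty view gives $D_x(p,\pi)\ge1$. By (2), the rate of $V_p$ is smaller than $r$, so $D_x(p,\pi)$ is finite.

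Let $U$ consist of the first $T$ steps of $V_p$. Fix $x$, $x'$ and $y\in Y^T$. For each $c$ for which this is possible, choose a string $w_c$ with $\mathrm{com}_U(w_c)=c$ and $x\xrightarrow{w_c,y}_Ux'$. Command sequences with different first blocks are different. So, for every $y'$,
$$N_{V_p}(x,yy')\ge\sum_cN_{V_{pw_c}}(x',y').$$
Choose each $w_c$ to maximize $\bar D_{x'}(pw_c,\pi)$. Multiply by the weights, and sum over $y$ and $y'$. For each pair $(x,x')$, this gives
$$D_x(p,\pi)\ge2^{-b}\sum_y\bar\lambda^\pi_{x,x'}(y)\sum_c\max\big\{\bar D_{x'}(pw,\pi):\mathrm{com}_U(w)=c,\ x\xrightarrow{w,y}_Ux'\big\}.\tag{9}$$

**Step 3: Charges.** On the support required of a coded block, define real charges
$$g_w(x,x')=b+\log D_x(p,\pi)-\log\bar D_{x'}(pw,\pi).$$
Then (9) says that $\sum_y\bar\lambda^\pi_{x,x'}(y)\,\kappa_{x,y,x'}(U,g)\le1$. Since $\bar\lambda^\pi_{x,x'}\ge|Y|^{-T}$, every finite charge is at least $-T\log|Y|$.

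Put $h_w=\min(\lceil g_w\rceil+1,H)$ on the same support. Then $(U,h)$ is a coded block whose letters end in $W$. Moreover $h_w\le g_w+2$, and in every coordinate
$$\kappa(U,h)\le\tfrac12\kappa(U,g)+|\Gamma|^T2^{-H}\le\tfrac12\kappa(U,g)+\tfrac12.$$
Hence $\lambda_{\alpha(\pi)}\cdot\kappa(U,h)\le1$ whenever $\alpha(\pi)\in\mathcal S$.

**Step 4: The contradiction.** We construct feasible strings $p_m$ and words $\pi_m$ of length $m$ such that $\alpha(\pi_m)$ lies in $\mathcal S$ and ends in $o_V(p_m)$. Start with $p_0=\pi_0=\varepsilon$.

Given $(p_m,\pi_m)$, form the coded block of Step 3. By (∗), some feasible $w$ has a letter $\ell$ with $\alpha(\pi_m)\ell\in\mathcal S$. Put $p_{m+1}=p_mw$ and $\pi_{m+1}=\pi_m\ell$. The set $\mathcal S$ is prefix-closed, so $\alpha(\pi_{m+1})\in\mathcal S$ by (a). By Step 1, this word ends in the end state of $\ell$, which is $o_V(p_{m+1})$.

Since $\bar D_{x'}(p_{m+1},\pi_m)\ge D_{x'}(p_{m+1},\pi_{m+1})$, the charges of $\ell$ satisfy
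$$h_w(x,x')\le b+2+\log D_x(p_m,\pi_m)-\log D_{x'}(p_{m+1},\pi_{m+1}).$$
Summing along any path gives
$$\mathrm{wt}(\pi_m)\le m(b+2)+\max_{x\in X(o)}\log D_x(\varepsilon,\varepsilon).$$
Together with (8), this forces $v\le b+3=rT+c_T+3$, a contradiction. So $W$ is $(v,M_T)$-winning. ∎

## Appendix E: Proof of Theorem IV.3

Fix a deterministic Turing machine, and encode its configurations as words over a finite alphabet $C$. The one-step relation $u\vdash u'$ between configurations of equal length is recognized by a finite automaton over $C\times C$. Let $Init$ be the set of blank-padded initial configurations on the empty input. Let $Halt$ be the set of halting configurations, which have no successor. Both sets are regular, and we may assume that they are disjoint. The machine halts iff some word of $Init$ reaches $Halt$ under $\vdash$.

The events are as follows.

| Events | Seen by the supervisor | Seen by the attacker |
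|---|---|---|
| $\mathsf l,\mathsf r$ | no | no |
| pairs in $C\times C$ | no | yes |
| letters in $C$, and $t,d$ | yes | no |
| $\#$ | yes | yes |

Only $t$ is controllable, and $\Sigma_{c,a}=\varnothing$.

The plant runs in episodes. It executes $\mathsf l$ or $\mathsf r$, followed by a string $(c_1,c_1')b_1\cdots(c_m,c_m')b_m$. Here $b_i=c_i$ after $\mathsf l$, and $b_i=c_i'$ after $\mathsf r$. Write $u$, $u'$ and $b$ for the words formed by the $c_i$, the $c_i'$ and the $b_i$. The plant can then execute $\#$ iff $u\vdash u'$.

After $\#$, the event $d$ starts a new episode. If $b\in Halt$, then $t$ is also possible and starts a new episode. If $b\in Init$, then $t$ is possible and leads to the damage state. The event $t$ is impossible everywhere else. The supervisor $S$ disables $t$ exactly after $b\#$ with $b\in Init$. Both $G$ and $S$ are finite-state.

A supervisor is obfuscated iff, in every episode, it enables $t$ after $b\#$ when $b\in Halt$ and disables it when $b\in Init$. Nominal and probing leakage coincide.

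*Suppose that the machine does not halt.* Let $V$ enable $t$ exactly after those $b\#$ for which $b$ reaches $Halt$ in zero or more steps. This supervisor is obfuscated. The view determines $u$ and $u'$. If $u\vdash u'$, then either both reach $Halt$ or neither does. So the view determines all commands, and $R=0$.

*Suppose that the machine halts.* Let $u_0\vdash\dots\vdash u_L$, with $u_0\in Init$ and $u_L\in Halt$, all of length $m$. For each $i\in[1:L]$, the observations $u_{i-1}\#d$ and $u_i\#d$ are compatible with a common view $y_i$ of $m+2$ rounds.

Let $V$ be obfuscated, and let $w$ be an observation that ends an episode. Then $V(wu_0\#)\ne V(wu_L\#)$. So, for at least one $i$, the two continuations of $w$ compatible with $y_i$ produce different commands.

Choose the views of successive episodes independently and uniformly from $y_1,\dots,y_L$. Maintain a set of compatible observations with pairwise different command sequences. Its expected size can be multiplied by at least $1+1/L$ in each episode. Hence
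$$R\ge\frac{\log(1+1/L)}{m+2}>0.$$

Thus $R=0$ iff the machine does not halt, and Problem 2 is undecidable.

For the second statement, let $V$ be a finite-state obfuscated supervisor. Determinize the automaton of its paths over the alphabet $Y\times\Gamma$, store the last command in the state, and erase the commands from the labels. In the resulting automaton, the number of runs on $y$ is $N_V(x_0,y)$. Such a number is either polynomially bounded or grows exponentially along some sequence of words, and it is decidable which case holds [18]. So it is decidable whether $\rho(V)=0$.

If $R=0$ were always attained by a finite-state supervisor in the instances above, enumerating these supervisors would semi-decide non-halting. This is impossible. ∎

## References

[1] R. Tai, L. Lin and R. Su, "Supervisor obfuscation against covert actuator attackers," arXiv:2205.02383, 2022.

[2] Y. Zhu, L. Lin and R. Su, "Supervisor obfuscation against actuator enablement attack," *European Control Conference*, 2019. arXiv:1811.02932.

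[3] L. Lin, Y. Zhu and R. Su, "Towards bounded synthesis of resilient supervisors against actuator attacks," arXiv:1903.08358, 2019.

[4] R. Tai, L. Lin and R. Su, "On decidability of existence of fortified supervisors against covert actuator attackers," arXiv:2307.15972, 2023.

[5] B. Cui, Z. Ma, A. Giua and X. Yin, "Opacity enforcing supervisory control with a priori unknown supervisors," arXiv:2604.04070, 2026.

[6] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[7] G. Smith, "On the foundations of quantitative information flow," *FoSSaCS*, 2009.

[8] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi and G. Smith, "Measuring information leakage using generalized gain functions," *CSF*, 2012.

[9] D. Mestel, "Quantifying information flow in interactive systems," *CSF*, 2019. arXiv:1905.04332.

[10] Y. Kawamoto and T. Given-Wilson, "Quantitative information flow for scheduler-dependent systems," arXiv:1509.08562, 2015.

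[11] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn and V. Kozyakin, "Entropy games and matrix multiplication games," *STACS*, 2016. arXiv:1506.04885.

[12] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," *CSL*, 2010.

[13] K. Chatterjee, L. Doyen, M. Randour and J.-F. Raskin, "Looking at mean-payoff and total-payoff through windows," *Information and Computation*, vol. 242, 2015.

[14] T. Colcombet and L. Daviaud, "Approximate comparison of distance automata," *STACS*, 2013.

[15] T. Colcombet, "A combinatorial theorem for trees," *ICALP*, 2007.

[16] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *International Journal of Game Theory*, vol. 8, 1979.

[17] J.-É. Pin, *Varieties of Formal Languages*, Plenum, 1986.

[18] A. Weber and H. Seidl, "On the degree of ambiguity of finite automata," *Theoretical Computer Science*, vol. 88, 1991.
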